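# Transformations of stable multi-sets into stable sets that preserve the linear relaxation need superpolynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koster and Zymolka transform a stable multi-set instance with $n$ vertices and vertex bounds at most $L$ into a stable set instance with at most $nL$ vertices. We study how far this size can be reduced if solutions are recovered by an affine map and the linear relaxation must not become weaker.

If all stable sets are used and the map is linear, there are bipartite instances that need $(n-6\log L-2)L$ vertices. If arbitrary faces and affine maps are admitted, there are bipartite series-parallel instances with $n=\mathcal O(\log^7L)$ that need $2^{\sqrt{\log L}/5}$ vertices. In particular, their polytopes are not affine images of stable set polytopes of bipartite graphs of polynomial or quasi-polynomial size.

These bounds concern the relaxation by edge inequalities. With triangle inequalities in addition, and with faces admitted, polynomial size suffices for every instance.

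*Keywords:* stable multi-sets, extended formulations, communication complexity

---

In [10, Section 1.2], Koster and Zymolka ask whether there is an easy transformation of stable multi-set problems into stable set problems. They give a pseudo-polynomial one and name two drawbacks: the graph becomes large, and polyhedral results are hard to carry back. In this paper, we show that polynomial size is incompatible with carrying back the most basic such result, the description by edge inequalities for bipartite graphs.

Section 1 reviews the known transformations and summarizes our results. Section 2 fixes the notation. The lower bounds are proved in Section 3, and Section 4 shows that cycle inequalities change the picture. Section 5 lists what remains open.

## 1 Transformations to stable sets

### 1.1 Unary constructions

The construction in [10] replaces each vertex $v$ by $\alpha_v$ copies. Unary expansions of this kind appear in several places. Hochbaum, Megiddo, Naor, and Tamir [6] use them for integer programs with two variables per inequality. Kao, Lam, Sung, and Ting [8] use them for weighted bipartite matching, and Ishikawa [7] for labeling problems.

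For a bipartite graph, the stable multi-set problem is the dual of a minimum cost flow problem, whereas the stable set problem is a minimum cut problem. Scaling solves the former by an adaptive sequence of small instances of the latter [1]. A transformation has to do with a single instance, on a graph that does not depend on the objective.

We know of no earlier superpolynomial lower bound for this task. Extension complexity cannot provide one, since the polytope of a bipartite instance has at most $2n+m$ facets.

### 1.2 Limits of improvement

We consider three questions, which are made precise in Section 2.

(i) Is the unary size necessary if all stable sets are used, the map is linear, and the linear relaxation is preserved?

(ii) Can the size be made polynomial by passing to a face and using an affine map?

(iii) Does it help to add cycle inequalities?

The answer to (i) is yes in the worst case, up to a factor $1-o(1)$ when $n/\log L\to\infty$ (Theorem 3.2). The answer to (ii) is no, even if only the optimal values have to be reproduced. This is our main result (Theorem 3.7). The answer to (iii) is yes (Proposition 4.1).

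For the main result, we turn a transformation into a protocol for a game in the style of Karchmer and Wigderson [9]. Such games have been linked to extended formulations before, see [5]. The closest lower bound we know is due to de Rezende, Meir, Nordström, Pitassi, Robere, and Vinyals [14]. They separate monotone real from monotone Boolean formulas by composing pebbling formulas with the equality function. Our game has to come from difference constraints, and we analyze it directly. The proof combines the thickness method of Raz and McKenzie [13] with an idea used for equality by Loff and Mukhopadhyay [11], namely to keep one common set of partial inputs for both players.

## 2 Definitions and preliminaries

We write $[k]=\{1,\dots,k\}$, and logarithms are to base 2. For a vertex set $S$, let $e^S$ be its characteristic vector and $N(S)$ the set of its neighbors outside $S$.

An instance consists of a graph $G=(V,E)$ with $n$ vertices and $m$ edges, and positive integers $\alpha_v$ and $\beta_{vw}$. Its linear relaxation is

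$$T_{LP}=\{x\in\mathbb R^V\mid 0\le x_v\le\alpha_v\ \forall v\in V,\ \ x_v+x_w\le\beta_{vw}\ \forall vw\in E\}.$$

The set $T$ of stable multi-sets consists of the integer points of $T_{LP}$. If $G$ is bipartite, then $T_{LP}=\operatorname{conv}(T)$ by total unimodularity. All instances are assumed to be irreducible in the sense of [10]: $\max\{\alpha_v,\alpha_w\}\le\beta_{vw}<\alpha_v+\alpha_w$ for all edges, and every $v$ has a neighbor $w$ with $\beta_{vw}=\alpha_w$.

For a graph $H$, let $|H|$ be its number of vertices, $\mathrm{STAB}(H)$ its stable set polytope, and

$$\mathrm{FRAC}(H)=\{z\in[0,1]^{V(H)}\mid z_g+z_h\le1\ \ \forall gh\in E(H)\}.$$

An *edge representation* of an instance consists of a graph $H$, a face $F$ of $\mathrm{FRAC}(H)$, and an affine map $\pi$ with

$$\pi(F\cap\mathbb Z^{V(H)})=T\qquad\text{and}\qquad\pi(F)\subseteq T_{LP}.\tag{1}$$

It is *plain* if $F=\mathrm{FRAC}(H)$ and $\pi$ is linear. The coefficients of $\pi$ are not restricted.

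We also use a weaker notion. A polytope $F$ with an affine map $\pi$ *solves* an instance if

$$\max_{z\in F}c^T\pi(z)=\max_{x\in T}c^Tx\quad\text{for all positive integer vectors }c.$$

Every edge representation of a bipartite instance solves it.

The graph constructed in [10] satisfies the second condition in (1) only after clique inequalities are added. The unfolded graph of [8] has the same number of vertices and does not need them:

**Proposition 2.1** *Every instance has a plain edge representation with $|H|=\sum_v\alpha_v$ and $\pi(\mathrm{FRAC}(H))=T_{LP}$.*

**Proof.** Take vertices $v_i$ for $v\in V$, $i\in[\alpha_v]$, and edges $v_iw_j$ for $vw\in E$, $i+j=\beta_{vw}+1$. Let $\pi(z)_v=\sum_iz_{v_i}$. The edges arising from $vw$ form a matching of size $\alpha_v+\alpha_w-\beta_{vw}$, so $\pi(z)_v+\pi(z)_w\le\beta_{vw}$ on $\mathrm{FRAC}(H)$.

Conversely, for $x\in T_{LP}$ put $z_{v_i}=\min\{1,\max\{0,x_v-i+1\}\}$. If both ends of an edge $v_iw_j$ have positive value, their sum is at most $x_v+x_w-\beta_{vw}+1\le1$. Thus $z\in\mathrm{FRAC}(H)$ and $\pi(z)=x$, and $z$ is integer if $x$ is. ■

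Our examples are built from difference constraints. Let $(U,A)$ be a loopless digraph, possibly with parallel arcs, in which every node is the tail of an arc. Let $d_a\in\{0,\dots,L-1\}$ for $a\in A$. A *potential* is a vector $x\in[0,L]^U$ with

$$x_q\le x_p+d_a\quad\text{for all }a=(p,q)\in A.$$

The *associated instance* has vertex set $V=U\cup A$ and all vertex bounds equal to $L$. For each arc $a=(p,q)$, it has a *tail edge* $pa$ with bound $L$ and a *head edge* $qa$ with bound $L+d_a$. This instance is bipartite and irreducible, and every vertex lies on a tail edge.

Let $\Phi$ be the face of $T_{LP}$ on which all tail edges are tight. Its points are exactly the potentials, extended by $x_a=L-x_p$ for $a=(p,q)$.

**Lemma 2.2** *If $(F,\pi)$ solves the associated instance, then $\Phi=\pi(F')$ for a face $F'$ of $F$.*

**Proof.** By scaling and continuity, the optimal values agree for all real $c\ge0$. Hence the edge inequalities and the bounds $x_v\le L$ are valid for $\pi(F)$. Let $F'$ be the face of $F$ on whose image all tail edges are tight. Since every vertex lies on a tail edge, the points of $\pi(F')$ are non-negative. So $\pi(F')\subseteq\Phi$.

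A point $x\in\Phi$ cannot be separated from $\pi(F)-\mathbb R^V_+$, so there is $x'\in\pi(F)$ with $x'\ge x$. The tail edges force $x'=x$. ■

## 3 Lower bounds

Section 3.1 treats plain representations. Sections 3.2–3.4 are independent of it. They introduce a game, bound its complexity from below, and derive the main result.

### 3.1 Plain representations

Let $K\ge1$, $L=2^K$, and $n\ge6K+4$. We use a dual form of the counting networks of Zadeh [16] and of Disser and Skutella [4]. The nodes are $p_i,q_i$ for $0\le i\le K$. The arcs are given by the constraints

$$x_{p_{i-1}}\le x_{p_i},\qquad x_{q_i}\le x_{q_{i-1}},\tag{2}$$

$$x_{p_{i-1}}\le x_{q_i}+2^{i-1},\qquad x_{p_i}\le x_{q_{i-1}}+2^{i-1}\tag{3}$$

for $i\in[K]$, together with $x_{q_0}\le x_{p_0}\le x_{q_0}+1$. We add $n-6K-4$ copies of the arc $(p_K,p_{K-1})$, so that the associated instance has $n$ vertices.

For $j=0,\dots,L$, define $x^j$ by $x^j_{p_K}=j$, $x^j_{q_K}=0$, and

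$$x^j_{p_{i-1}}=\min\{x^j_{p_i},\,x^j_{q_i}+2^{i-1}\},\qquad x^j_{q_{i-1}}=\max\{x^j_{q_i},\,x^j_{p_i}-2^{i-1}\}.$$

The differences $\Delta_i^j=x^j_{p_i}-x^j_{q_i}$ satisfy $\Delta^j_{i-1}=\min\{\Delta^j_i,2^i-\Delta^j_i\}$. By downward induction, $0\le\Delta_i^j\le2^i$ and $|\Delta_i^{j+1}-\Delta_i^j|=1$. So each $x^j$ is an integer potential, which we regard as a point of $\Phi$.

**Lemma 3.1** *If $x^j-\delta$ and $x^{j+1}+\delta$ lie in $T_{LP}$ and $\delta_{p_K}\ge0$, then $\delta=0$.*

**Proof.** An inequality of $T_{LP}$ that is tight at $x^j$ and $x^{j+1}$ is tight at both new points, so its linear part vanishes on $\delta$. This applies to all tail edges and to $x_{q_K}\ge0$. For each $i\in[K]$, the consecutive integers $\Delta_i^j,\Delta_i^{j+1}$ are both at most $2^{i-1}$ or both at least $2^{i-1}$. Accordingly, it also applies to both head edges of (2) or to both head edges of (3).

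These equations determine $\delta$ from $\lambda=\delta_{p_K}$, and hence $\delta=\lambda(x^{j+1}-x^j)$. At the point $x^{j+1}+\delta\in\Phi$, the difference $x_{p_0}-x_{q_0}$ equals $1+\lambda$ or $-\lambda$. Since it lies in $[0,1]$, we get $\lambda=0$. ■

**Theorem 3.2** *For $L=2^K\ge2$ and $n\ge6K+4$, there is a bipartite instance with $n$ vertices and all vertex bounds $L$ for which every plain edge representation satisfies $|H|\ge(n-6K-2)L$.*

**Proof.** Consider a plain edge representation of the instance above. Singletons are stable, so the vectors $w^h=\pi(e^{\{h\}})$ are non-negative. Let $H_v=\{h\mid w^h_v>0\}$ and $W_v=\sum_hw^h_v$.

Since $Le^{\{v\}}\in T$, we have $W_v\ge L$. The image of $(\frac12,\dots,\frac12)$ satisfies all tail edges, which gives $W_v=L$ for all $v$. Therefore a stable set whose image has the entry $L$ at $v$ contains all of $H_v$. Applied to $Le^{\{v\}}$, this shows that the sets $H_v$ are pairwise disjoint. Applied to $Le^U,Le^A\in T$, it shows that $H_U=\bigcup_{v\in U}H_v$ and $H_A=\bigcup_{v\in A}H_v$ are stable. All other vertices have $w^h=0$ and may be deleted.

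For stable sets $S,S'$, let $S\vee S'$ be their union on $H_U$ and their intersection on $H_A$. Define $S\wedge S'$ the other way round. Both sets are stable, and their characteristic vectors sum to $e^S+e^{S'}$. If $S$ and $S'$ have images $x^j$ and $x^{j+1}$, then $S\wedge S'$ and $S\vee S'$ have images $x^j-\delta$ and $x^{j+1}+\delta$ with $\delta_{p_K}\ge0$. By Lemma 3.1, $S\vee S'$ has image $x^{j+1}$.

Inductively, we obtain stable sets with images $x^0,\dots,x^L$ that increase on $H_U$ and decrease on $H_A$. If $v$ is $p_K$ or one of the $n-6K-3$ arcs with tail $p_K$, then $x^j_v$ takes $L+1$ distinct values. Thus $|H_v|\ge L$ for each such $v$. ■

The equation $W_v=L$ is lost on a face or under an affine map, where coefficients may cancel. The general case needs a different argument.

### 3.2 A series-parallel instance and its game

Let $K$ be even and sufficiently large, $r=4K^5$, and $L=\frac K2(2^K-1)$. Take nodes $s_0,\dots,s_K$. For each *block* $i\in[K]$, join $s_{i-1}$ to $s_i$ by $r$ internally disjoint paths, each consisting of $K$ *links*. The link $(i,\rho,k)$ is the $k$-th link on the $\rho$-th path of block $i$, and $k$ is its *level*. If it leads from $p$ to $q$, it carries two arcs expressing

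$$0\le x_q-x_p\le2^{k-1}.$$

The link is *full* at $x$ if $x_q-x_p=2^{k-1}$. One more arc expresses $x_{s_K}\le x_{s_0}+L-1$.

We denote the associated instance by $I_K$. Its graph is bipartite and series-parallel, and it has at most $3K^2r=12K^7$ vertices.

Let $\mathcal M$ be the set of $0/1$ matrices of order $K$ with exactly $K/2$ ones in each column. Rows correspond to blocks and columns to levels. For $\mu\in\mathcal M$, the row values $m_i(\mu)=\sum_k2^{k-1}\mu_{ik}$ sum to $L$.

In the *link game*, Alice receives $\mu\in\mathcal M$ and a choice of paths $\sigma\in[r]^K$. Bob receives $\nu\in\mathcal M$ and a table $y:[K]\times[r]\to[K]$. Their sets of links are

$$\mathcal A=\{(i,\sigma_i,k)\mid\mu_{ik}=1\},$$

$$\mathcal B=\{(i,\rho,k)\mid \nu_{i,y(i,\rho)}=1,\text{ and either }k<y(i,\rho)\text{, or }k>y(i,\rho)\text{ and }\nu_{ik}=1\}.$$

Thus Alice writes her row values in binary on the chosen paths. On each path, Bob trades the digit selected by $y$ for all lower digits.

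**Lemma 3.3** *There is no potential at which all links of $\mathcal A$ are full. There is a potential at which all links of $\mathcal B$ are full.*

**Proof.** If all links of $\mathcal A$ are full, then $x_{s_K}-x_{s_0}\ge\sum_im_i(\mu)=L$, which is infeasible.

For the second claim, let $m_i'=\max\{m_i(\nu)-1,0\}$. On each path of block $i$, the numbers $2^{k-1}$ of the links in $\mathcal B$ sum to at most $m_i'$. Those of all links sum to $2^K-1\ge m_i'$. So we can choose increments along the path that make the links of $\mathcal B$ full and sum to $m_i'$. Since $\sum_im_i'\le L-1$, starting from $x_{s_0}=0$ gives a potential. ■

In particular, $\mathcal A\setminus\mathcal B$ is nonempty. The task of the players is to find one of its elements.

A *protocol* is a binary tree. At each inner node, a designated player selects a child as a function of his or her input. Each leaf is labeled with a link, which must be a correct answer for all input pairs reaching it. The *length* of the protocol is the depth of the tree. An input of one player is *consistent* with a node $\tau$ if all choices of this player on the path from the root to $\tau$ lead towards $\tau$. Any pair of consistent inputs reaches $\tau$.

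### 3.3 Complexity of the link game

We fix a protocol of length $\gamma\le K/16$ and derive a contradiction. The *density* of a subset of a product set is its size divided by the size of the product. A *$j$-line* in $[r]^J$ is a set of $r$ points that agree outside the coordinate $j\in J$. A nonempty subset of $[r]^J$ is *thick* if every line that meets it contains at least $K^3$ of its points. Deleting a coordinate from a thick set leaves a thick set.

The first step is to fix Bob's table $y$. For a node $\tau$, a matrix $\mu\in\mathcal M$, a set $Q\subseteq[K]$, and $\kappa\in[K]^Q$, define

$$P(\tau,\mu,Q,\kappa)=\{\sigma|_{[K]\setminus Q}\ \mid\ (\mu,\sigma)\text{ is consistent with }\tau,\ \ y(i,\sigma_i)=\kappa_i\ \forall i\in Q\}.$$

**Lemma 3.4** *There is a table $y$ with the following property. Whenever a $j$-line contains at least $K^3$ points of a set $P(\tau,\mu,Q,\kappa)$, the values $y(j,\sigma_j)$ at these points cover $[K]$.*

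**Proof.** Choose $y$ uniformly at random. For $j\notin Q$, the set $P(\tau,\mu,Q,\kappa)$ is independent of $y(j,\cdot)$. So a given value is missed on a given such line with probability at most $(1-1/K)^{K^3}\le e^{-K^2}$. The number of choices for $\tau$, $\mu$, $(Q,\kappa)$, the line, and the value is at most

$$2^{\gamma+1}\cdot2^{K^2}\cdot(K+1)^K\cdot Kr^K\cdot K=2^{K^2+\mathcal O(K\log K)}.$$

This is less than $e^{K^2}$ for large $K$. ■

With this table, we walk down the protocol tree. Whenever too much has been revealed about Alice's path in some block, we arrange that this block contains no correct answer. Doing so uses up some of the lowest remaining levels.

**Proposition 3.5** *For large even $K$, every protocol for the link game has length greater than $K/16$.*

**Proof.** Suppose that $\gamma\le K/16$, and fix $y$ as in Lemma 3.4. We maintain the following data:

- a node $\tau$ of depth $b$, a set $Q\subseteq[K]$ of blocks, an integer $t\ge0$, and $\kappa\in[t]^Q$;
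- for each level $k>t$, a set $\Lambda_k$ consisting of all columns with $K/2$ ones that have certain prescribed entries in the rows $Q$;
- a nonempty set $Z\subseteq\prod_{k>t}\Lambda_k$;
- for each $\zeta\in Z$, two matrices $\mu^\zeta,\nu^\zeta\in\mathcal M$ whose columns $k>t$ are given by $\zeta$, and a set $\Theta^\zeta\subseteq P(\tau,\mu^\zeta,Q,\kappa)$.

They satisfy four invariants:

(a) Each input $(\nu^\zeta,y)$ is consistent with $\tau$.

(b) Each $\Theta^\zeta$ is thick and has density at least $4^{-b}K^{|Q|}$.

(c) For all $i\in Q$ and $\zeta,\zeta'\in Z$, we have $\mu^\zeta_{i\kappa_i}=0$, $\nu^{\zeta'}_{i\kappa_i}=1$, and $\mu^\zeta_{ik}=\nu^{\zeta'}_{ik}$ for all $k>\kappa_i$.

(d) $Z$ has density at least $4^{-b}(8K)^{-|Q|}(4/3)^{t-|Q|}$.

We start at the root with $Q=\emptyset$, $t=0$, $Z=\mathcal M$, $\mu^\zeta=\nu^\zeta=\zeta$, and $\Theta^\zeta=[r]^K$.

Call a block $i\notin Q$ *sparse* for $\zeta$ if more than $K|\Theta^\zeta|/r$ of the $i$-lines meet $\Theta^\zeta$. Equivalently, deleting coordinate $i$ multiplies the density of $\Theta^\zeta$ by more than $K$. As long as $\tau$ is not a leaf, we distinguish two cases.

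*Case 1: At least half of the elements of $Z$ have no sparse block.* Keep only these elements. If Bob moves at $\tau$, assign to $\zeta$ the child selected by $(\nu^\zeta,y)$.

If Alice moves, assign to $\zeta$ a child $\tau'$ such that $P(\tau',\mu^\zeta,Q,\kappa)$ contains at least half of $\Theta^\zeta$. From this part of $\Theta^\zeta$, repeatedly delete the points on any line that contains fewer than $K^3$ remaining points. At most $K^2|\Theta^\zeta|/r$ lines meet $\Theta^\zeta$, so at most $K^5|\Theta^\zeta|/r=|\Theta^\zeta|/4$ points are deleted. What remains is thick and has at least $|\Theta^\zeta|/4$ points. It becomes the new $\Theta^\zeta$.

In both situations, move to the child assigned most often and keep only the corresponding elements of $Z$. The depth grows by one, and the densities in (b) and (d) drop by a factor of at most 4. So the invariants are preserved.

*Case 2: More than half of the elements of $Z$ have a sparse block.* Some block $i$ is then sparse for at least $|Z|/(2K)$ elements. Keep only these, so that

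$$\text{density}(Z)\ \ge\ 4^{-b}(8K)^{-|Q|}(2K)^{-1}(4/3)^{t-|Q|}.\tag{4}$$

Densities are at most 1, so sparseness and (b) give $K^{|Q|+1}\le4^\gamma$. As $K\ge8$, it follows that $|Q|<2\gamma/3<K/4$ and $(8K)^{|Q|}\cdot2K\le16^\gamma$. Hence (4) implies $(4/3)^{t-|Q|}\le64^\gamma$, and therefore

$$t\le15\gamma+|Q|<K.\tag{5}$$

Let $k=t+1$, and let $\bar Z$ be obtained from $Z$ by deleting level $k$. Call $\bar\zeta\in\bar Z$ *mixed* if it has extensions $\zeta^0,\zeta^1\in Z$ whose entries in position $(i,k)$ are 0 and 1, respectively. Each of the two values occurs in row $i$ in at most a fraction $\frac{K/2}{K-|Q|}\le\frac23$ of the columns in $\Lambda_k$.

If at most a quarter of $\bar Z$ is mixed, then

$$|Z|\le\left(\tfrac14+\tfrac34\cdot\tfrac23\right)|\bar Z||\Lambda_k|=\tfrac34|\bar Z||\Lambda_k|.$$

In this event we replace $Z$ by $\bar Z$ and $t$ by $t+1$. Each $\bar\zeta$ inherits $\mu$, $\nu$, and $\Theta$ from one of its extensions. This preserves (a)–(c), the sparseness of $i$, and (4), hence also (5). So we can repeat the test at the next level. By (5), we eventually reach a level $k=t+1$ at which more than a quarter of $\bar Z$ is mixed.

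Now replace $Z$ by the set of mixed elements, which reduces the density by a factor of at most 4. For each mixed $\bar\zeta$, put

$$\mu^{\bar\zeta}=\mu^{\zeta^0},\qquad\nu^{\bar\zeta}=\nu^{\zeta^1},$$

and obtain $\Theta^{\bar\zeta}$ from $\Theta^{\zeta^0}$ by deleting coordinate $i$. Add $i$ to $Q$ and set $\kappa_i=k$ and $t=k$. Finally, partition $\prod_{k'>t}\Lambda_{k'}$ according to the entries in row $i$, and restrict to a part in which the density of $Z$ is largest. This defines the new sets $\Lambda_{k'}$ and does not decrease the density.

Invariant (a) is inherited, and (d) follows from (4). Invariant (c) is inherited for the old blocks of $Q$ and holds for $i$ by construction. Invariant (b) holds since $i$ was sparse. By thickness and Lemma 3.4, every $i$-line meeting $\Theta^{\zeta^0}$ contains a point of the old set $P$ with $y(i,\sigma_i)=k$. So $\Theta^{\bar\zeta}$ lies in the new set $P$, as required.

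Each step increases $b$ or $|Q|$, so we arrive at a leaf. Let $(i,\rho,k)$ be its label, and take any $\zeta\in Z$. Every point of $\Theta^\zeta$ extends to some $\sigma$ with $y(j,\sigma_j)=\kappa_j$ for all $j\in Q$ such that the pair $(\mu^\zeta,\sigma)$, $(\nu^\zeta,y)$ reaches this leaf.

If $i\notin Q$, thickness lets us choose $\sigma_i\ne\rho$, and then the label is not in $\mathcal A$. If $i\in Q$ and the label is in $\mathcal A$, then $y(i,\rho)=\kappa_i$ and $\mu^\zeta_{ik}=1$. By (c), we have $\nu^\zeta_{i\kappa_i}=1$, and either $k<\kappa_i$, or $k>\kappa_i$ and $\nu^\zeta_{ik}=1$. So the label is in $\mathcal B$. In both cases the protocol errs. ■

### 3.4 Representations on arbitrary faces

It remains to show that a small graph $H$ yields a short protocol. We use the implication graph known from 2-satisfiability [2] and the binary search from [9].

**Lemma 3.6** *Suppose a face of $\mathrm{FRAC}(H)$ with an affine map solves $I_K$, and let $\ell=\lceil\log(2|H|+2)\rceil$. Then the link game has a protocol of length at most $\ell(\ell+1)+\lceil\log(K^2r)\rceil$.*

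**Proof.** By Lemma 2.2, $\Phi=\pi(F)$ for a face $F$ of $\mathrm{FRAC}(H)$. For each link $f$, the set

$$F_f=\{z\in F\mid f\text{ is full at }\pi(z)\}$$

is again a face of $\mathrm{FRAC}(H)$. By Lemma 3.3, $\bigcap_{f\in\mathcal A}F_f=\emptyset$, and Bob can choose a point $z^*\in F$ that lies in $F_f$ for all $f\in\mathcal B$.

Call the $2|H|+2$ functions $z_h$, $1-z_h$, $0$, and $1$ *literals*. Let $R_f$ be the set of pairs $(\lambda,\lambda')$ of literals with $\lambda\le\lambda'$ on $F_f$. Every defining inequality of $\mathrm{FRAC}(H)$ has this form, and so has its reverse. Hence the inequalities in $R_f$ describe $F_f$. Moreover, $(\lambda,\lambda')\in R_f$ implies $(1-\lambda',1-\lambda)\in R_f$.

We claim that the digraph on the literals with arc set $R=\bigcup_{f\in\mathcal A}R_f$ has a path from $1$ to $0$. Suppose not, and let $Y$ be the set of literals reachable from $1$. A path from $1$ to $1-\lambda$ yields a path from $\lambda$ to $0$, so $Y$ contains no complementary pair. Give the value 1 to the literals in $Y$, the value 0 to their complements, and the value $\frac12$ to all others. For $(\lambda,\lambda')\in R$, the value $\lambda=1$ forces $\lambda'=1$, and $\lambda'=0$ forces $\lambda=0$. So we have found a point of $\bigcap_{f\in\mathcal A}F_f$, a contradiction.

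Alice chooses a simple path $\lambda_0=1,\lambda_1,\dots,\lambda_d=0$. She maintains indices $j<j'$ with $\lambda_j(z^*)=1>\lambda_{j'}(z^*)$, starting with $0$ and $d$. In each round she sends the name of the middle literal, using $\ell$ bits, and Bob reports whether it has the value 1. After $\ell$ rounds she knows an arc of $R$ that is violated by $z^*$. It belongs to $R_f$ for some $f\in\mathcal A$. Then $z^*\notin F_f$, so $f\notin\mathcal B$, and Alice announces $f$. ■

Combining this with Proposition 3.5 gives the main result:

**Theorem 3.7** *For large even $K$, consider the bipartite series-parallel instance $I_K$, which has $n\le12K^7$ vertices and vertex bounds $L=\frac K2(2^K-1)$. If a face of $\mathrm{FRAC}(H)$ with an affine map solves $I_K$, then*

$$|H|\ \ge\ 2^{\sqrt{\log L}/5}\ =\ 2^{\Omega(n^{1/14})}.$$

*In particular, this holds for every edge representation of $I_K$.*

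**Proof.** Lemma 3.6 and Proposition 3.5 give $\ell(\ell+1)\ge K/16-\mathcal O(\log K)$. Since $\log L=K+\mathcal O(\log K)$, we obtain $\log|H|\ge(\frac14-o(1))\sqrt{\log L}$. ■

For bipartite $H$, no assumption on the relaxation is needed. The theorem also shows that large bounds cannot be exchanged for small bounds on polynomially many vertices.

**Corollary 3.8** *Let $K$ be large and even, and let a face of a polytope $P$ with an affine map solve $I_K$.*

*(i) If $P=\mathrm{STAB}(H)$ with $H$ bipartite, then $|H|\ge2^{\sqrt{\log L}/5}$.*

*(ii) If $P$ is the linear relaxation of a stable multi-set instance with vertex bounds $\tilde\alpha$, then $\sum_v\tilde\alpha_v\ge2^{\sqrt{\log L}/5}$.*

**Proof.** In (i), $\mathrm{STAB}(H)=\mathrm{FRAC}(H)$. In (ii), take the preimage of the face under the map of Proposition 2.1. ■

The graph of $I_K$ has treewidth 2. The link game shows that small transformations destroy this property as well, whatever happens to the linear relaxation.

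**Proposition 3.9** *Let $K$ be large and even, and let $H$ have treewidth $\omega$. If a face of $\mathrm{STAB}(H)$ with an affine map solves $I_K$, then $2|H|\ge L^{1/(40(\omega+3))}$.*

**Proof.** Define the faces $F_f$ as in Lemma 3.6, now as faces of $\mathrm{STAB}(H)$. Bob can choose $z^*=e^S$ for a stable set $S$. Call $R\subseteq Y$ *admissible on $Y$* if, for each $f\in\mathcal A$, some stable set in $F_f$ meets $Y$ exactly in $R$.

The players maintain a set $X\subseteq V(H)$ such that Alice knows $S\cap N(X)$, and no admissible set on $X\cup N(X)$ agrees with $S$ on $N(X)$. Initially, $X=V(H)$. By [15], $X$ has a partition into $C,X_1,X_2$ with $|C|\le\omega+1$, $|X_j|\le\frac23|X|$, and no edges between $X_1$ and $X_2$. Bob sends $S\cap C$. If the trace of $S$ on $C\cup N(X)$ is not admissible, Alice knows some $f\in\mathcal A$ with $e^S\notin F_f$ and announces it.

Otherwise, we claim that $X_1$ or $X_2$ can replace $X$. Suppose each $X_j\cup N(X_j)$ has an admissible set $R_j$ agreeing with $S$ on $N(X_j)$. If two stable sets in a face agree on $N(X_j)$, exchanging their parts in $X_j$ gives two stable sets with the same sum, which thus lie in the face. Performing this exchange in each $F_f$, for $j=1$ and then $j=2$, shows that $R_1\cup R_2\cup(S\cap(C\cup N(X)))$ is admissible on $X\cup N(X)$. This contradicts the choice of $X$.

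A round, including Alice's reply, takes at most $\omega+3$ bits, and there are at most $2\log(2|H|)$ rounds. By Proposition 3.5, $2(\omega+3)\log(2|H|)\ge K/16-\mathcal O(\log K)$, which proves the bound. ■

## 4 Representations with cycle inequalities

Let $\mathrm{TRI}(H)$ be obtained from $\mathrm{FRAC}(H)$ by adding the cycle inequalities of all triangles. Theorem 3.7 fails for this relaxation, because its faces can express binary addition. Such encodings are standard, cf. Průša and Werner [12]. We include one to show where the lower bound ends.

**Proposition 4.1** *For every instance with vertex bounds at most $L$, there are a graph $H$ with $\mathcal O((n+m)\log(2L))$ vertices, a face $F$ of $\mathrm{TRI}(H)$, and a linear map $\pi$ satisfying* (1).

**Proof.** A *bit* $a$ is modeled by a tight edge whose ends have the values $a$ and $1-a$. It can be fixed by making a non-negativity inequality tight. For three bits, the equation $a=b+c$ is modeled by a tight triangle on $1-a$, $b$, and $c$.

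Given bits $a,b$, introduce new bits with $a=p+c$, $b=q+c$, and $s=p+q$. These equations imply $a+b=s+2c$ over the reals, and they have a $0/1$ solution for all $a,b\in\{0,1\}$. Two such half adders and one equation summing their carries form a full adder. A chain of full adders adds two binary numbers, and the resulting equation is again valid over the reals.

Write each $x_v$ in binary, which defines $\pi$. For every vertex and edge inequality, add a binary slack to the left-hand side and fix the bits of the sum to those of the right-hand side. Every point of the resulting face maps into $T_{LP}$, its integer points map into $T$, and every $x\in T$ has an integer preimage. ■

## 5 Concluding remarks

Among plain edge representations, the vertex count $\sum_v\alpha_v$ from [10] is asymptotically best possible in the worst case. Faces and affine maps cannot make it polynomial, whereas triangle inequalities can. So a small stable set model that is solved by its relaxation needs more than edge inequalities, even when the original graph has no odd cycle.

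Proposition 3.5 also has a meaning for circuits. By [9], the Boolean function that tests $\sum_i\max_\rho\sum_k2^{k-1}X_{i\rho k}\ge L$ needs monotone depth greater than $K/16$. This is a longest path problem with fixed weights in a series-parallel network. In contrast, a single weighted threshold function has polylogarithmic monotone depth [3].

Two questions remain open. For general edge representations, we have not closed the gap between $2^{\Omega(\sqrt{\log L})}$ and the upper bound $nL$. We also do not know whether the polytope of every bipartite instance is an affine image of a face of $\mathrm{STAB}(H)$ for a perfect or t-perfect graph $H$ of polynomial size.
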